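# Online Learning and Decision-Making with High-Dimensional Data in Polynomial Time: From Logarithmic to $T^{2/3}$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient policies with logarithmic regret for sparse generalized linear bandits rely on a restricted eigenvalue condition. We ask what remains possible when the sparse parameters are only assumed to be identifiable. Exhaustive search still attains regret $O(\log T)$. We give a polynomial-time policy with regret $O(T^{2/3}\log T)$ that needs neither condition. The exponent $2/3$ is optimal among all polynomial-time policies, assuming that local pseudorandom generators exist. This holds already for two decisions, a constant reward gap, and a logistic mean with bounded noise. For the linear and Bernoulli logistic models, we show that no polynomial-time policy has regret exponent below $1/2$ unless $\mathrm{NP}=\mathrm{RP}$. In the linear model the transition is sharp. Polylogarithmic regret is efficiently attainable under the restricted eigenvalue condition with cone constant $1$, and is NP-hard to attain with any smaller constant.

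## 1. Introduction

An advertising platform may describe each user by millions of covariates, few of which affect whether the user clicks. The platform must find those covariates while serving users, and it must do so with limited computing time. Sparse bandit algorithms address both requirements. Wang, Wei and Yao (2018), building on Bastani and Bayati (2020), obtain regret logarithmic in both the horizon $T$ and the dimension $d$ by solving only weighted Lasso problems.

Their guarantee requires a restricted eigenvalue condition on the Hessian of the likelihood. The condition can fail when covariates are collinear or when the response curve is nearly flat. Neither failure necessarily prevents the data from determining the sparse parameters. One might therefore hope to keep logarithmic regret with a better penalty or a better exploration rule.

We show that this is statistically possible and, under standard hardness assumptions, computationally impossible. We keep the margin and arm optimality assumptions and replace the restricted eigenvalue condition by sparse identifiability. The table gives the resulting regret. Factors polynomial in the sparsity, in $\log d$ and in the constants of the assumptions are omitted, and $\delta>0$ is arbitrary.

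| Reward model | Unlimited computation | Polynomial time, upper bound | Polynomial time, lower bound |
|---|---|---|---|
| Links with a floor, including a logistic mean with bounded noise | $\log T$ | $T^{2/3}\log T$ | $T^{2/3-\delta}$, given local pseudorandom generators |
| All links of §3, including linear and Bernoulli logistic | $\log T$ | $T^{2/3}\log T$ | $T^{1/2-\delta}$, given $\mathrm{NP}\ne\mathrm{RP}$ |

The first row determines the polynomial-time minimax exponent. Both lower bounds apply to every polynomial-time policy, whether or not it forms a sparse estimate. They use two decisions, independent and identically distributed (iid) users, and a correctly specified model.

For the linear model we also locate the boundary between tractable and intractable designs. The restricted eigenvalue condition concerns a cone $\|u_{S^c}\|_1\le c\|u_S\|_1$, usually with $c=3$. The value $c=1$ suffices for efficient polylogarithmic regret. No $c<1$ suffices, even together with identifiability.

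## 2. Literature Review

Goldenshluger and Zeevi (2013) introduced the combination of forced sampling and greedy decisions that yields logarithmic regret under a margin condition. Bastani and Bayati (2020) and Wang et al. (2018) carried it to sparse models. Liu and Song (2025) obtain nearly matching minimax bounds. Lee, Hwang and Oh (2025) ask how weak the design condition can be, and show that compatibility on the optimal arm suffices. Our Theorem 1 is a routine variant of these policies and serves as the statistical benchmark.

Without a design condition, the reduction of Foster and Rakhlin (2020) gives regret of order $\sqrt T$ with an inefficient sparse regression method. With an efficient first-order method it gives $T^{3/4}$. Theorem 2 lowers the efficient exponent to $2/3$ under the margin condition. Its regression step is an exponentiated-gradient version of GLMtron (Kakade et al. 2011).

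Our main contribution concerns computational lower bounds. Zhang, Wainwright and Jordan (2014) prove that restricted eigenvalues matter for efficient regression when the output must be sparse. Foster, Kale and Karloff (2016) prove hardness when only a few covariates may be read in each round. A bandit policy has neither restriction. Kane et al. (2022) derive a computational gap from unique satisfiability in multistage reinforcement learning.

Three earlier ideas enter our reductions. Diakonikolas et al. (2023) hide a rare region under label noise to prove statistical query lower bounds for halfspaces. Daniely and Vardi (2021) derive hardness of learning from the generator of Goldreich (2000). Sivakumar (1999) recovers satisfying assignments from short lists of polynomial evaluations. The bandit problem adds a difficulty, because the policy sees all $T$ covariates and chooses which responses to observe.

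## 3. Model Settings

Users arrive at times $t=1,\dots,T$, where $T\ge2$, with iid covariates $x_t\in[-1,1]^d$ of unknown law. The policy observes $x_t$, selects a decision (arm) $\pi_t\in\{1,\dots,K\}$, and receives a reward $y_t\in[0,1]$. The conditional law of the reward depends only on $(x_t,\pi_t)$. Arm $k$ has mean reward $m_k(x)=\mu(x^\top\beta_k)$, and the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_k m_k(x_t)-m_{\pi_t}(x_t)\Big).$$
As in Filippi et al. (2010), only the mean is modeled.

The link $\mu:\mathbb R\to[0,1]$ is fixed, known, nondecreasing and $1$-Lipschitz. It is computable to any given precision in polynomial time. We assume that $\mu(0)=1/2$ and that $\mu$ has slope at least $c_\mu>0$ on $[-1/4,1/4]$. Examples are the logistic function $\sigma(u)=1/(1+e^{-u})$ and the *linear model*, in which $m_k(x)=1/2+x^\top\beta_k\in[0,1]$.

The link has a *floor* if there are $\mu_-\in(0,1/2)$ and $c'>0$ such that $0\le\mu(-u)-\mu_-\le e^{-c'u}$ for all large $u$. An example is $\eta+(1-2\eta)\sigma(u)$, which describes logistic clicks recorded incorrectly with probability $\eta\in(0,1/2)$. For $\eta=1/3$, the rescaled reward $3y-1$ has the ordinary logistic mean and bounded noise.

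**A.1** (Parameter set) Every $\beta_k$ lies in $\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le b\}$.

**A.2** (Margin condition) $\mathbb P(0<|m_i(x)-m_j(x)|\le\gamma)\le C\gamma$ for all $i\ne j$ and $\gamma>0$.

**A.3** (Arm optimality) The arms are partitioned into $\mathcal K_o$ and $\mathcal K_s$. An arm in $\mathcal K_s$ is always worse than the best arm by more than $h$. For $k\in\mathcal K_o$, the set $U_k=\{x:m_k(x)>\max_{j\ne k}m_j(x)+h\}$ has probability at least $p^*$.

These assumptions follow Wang et al. (2018), without a minimum signal strength. For $k\in\mathcal K_s$, let $U_k$ be the whole covariate space.

**A.4** (Sparse identifiability) For every arm $k$ and every $\beta\in\Theta$,
$$\mathbb E\big[\mathbf 1\{x\in U_k\}(\mu(x^\top\beta)-m_k(x))^2\big]\ge\kappa\|\beta-\beta_k\|_1^2 .$$

Thus a wrong sparse parameter makes detectably wrong predictions. For comparison, let $S_k$ be the support of $\beta_k$. We say that **RE($c$)** holds if, for every $k$,
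$$\mathbb E\big[\mathbf 1\{x\in U_k\}(x^\top u)^2\big]\ge\kappa\|u_{S_k}\|_1^2\quad\text{whenever}\quad\|u_{S_k^c}\|_1\le c\|u_{S_k}\|_1 .$$
In the linear model, RE(3) is the usual restricted eigenvalue (compatibility) condition, up to the normalization of $\kappa$.

We summarize an instance by
$$M=\max\{2,K,s,b,C,1/h,1/p^*,1/\kappa,\log d\}.$$
A policy is given $T$, $d$ and the constants above. It is *efficient* if it is a randomized algorithm whose running time is polynomial in $T$, $d$, $K$ and the bit length of its inputs. It *attains exponent $\rho$* on a class of instances if, for some constant $A$,
$$R(T)\le AM^AT^\rho\qquad\text{for every }T\text{ and every instance in the class}.$$

Our first lower bound uses the following hypothesis (Daniely and Vardi 2021, Assumption 2.1). For a seed $z\in\{0,1\}^N$ and a tuple $e=(i_1,\dots,i_r)$, write $z_e=(z_{i_1},\dots,z_{i_r})$.

**Hypothesis LPRG** (Local pseudorandom generators) For every integer $a>1$ there are an integer $r$ and a predicate $P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $z$ uniformly, and draw $N^a$ independent uniform $r$-tuples $e$ of distinct indices. No randomized polynomial-time algorithm distinguishes the pairs $(e,P(z_e))$ from pairs with independent uniform bits, with advantage above $1/3$ for all large $N$.

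## 4. Algorithms and Regret Bounds

### 4.1. Parameter Vector Estimation

Fix an arm $k$ and a set $V\supseteq U_k$. Suppose we observe $n$ iid users, together with the reward of arm $k$ for those in $V$. The *search estimator* $\hat\beta$ minimizes $\sum_{t:x_t\in V}(y_t-\mu(x_t^\top\beta))^2$ over the finite set $\Theta\cap n^{-1/2}\mathbb Z^d$.

**Lemma 1.** *Under A.1 and A.4, $\mathbb E\|\hat\beta-\beta_k\|_1^2\le M^{O(1)}/n$. Moreover, for some $n_0=M^{O(1)}\log T$, taking $n=n_0$ gives $\|\hat\beta-\beta_k\|_1\le h/4$ with probability at least $1-1/(KT)$.*

The second estimator is efficient and only predicts rewards. Let $\mathcal A(x)$ be a fixed nonempty set of arms for each $x$. Suppose that $n$ users receive an arm drawn uniformly from $\mathcal A(x_t)$. For each arm $k$, define recursively
$$p_{t,i}^{\pm}\propto\exp\Big(\mp\sqrt{2\log(2d)/n}\sum_{\tau<t}g_{\tau,i}\Big),\qquad w_{t,i}=b(p^+_{t,i}-p^-_{t,i}),$$
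$$g_t=\mathbf 1\{\pi_t=k\}\big(\mu(x_t^\top w_t)-y_t\big)x_t ,$$
where the $2d$ weights $p^\pm_{t,i}$ sum to one. The *gradient predictor* is $f_k(x)=n^{-1}\sum_t\mu(x^\top w_t)$.

**Proposition 1.** *If $\|\beta_k\|_1\le b$ for all $k$, then for an independent user $x$,*
$$\mathbb E\max_{k\in\mathcal A(x)}(f_k(x)-m_k(x))^2\le K^2b\sqrt{2\log(2d)/n}.$$

### 4.2. Search-Bandit Algorithm

> **Search-Bandit**
> 1. Play each arm $n_0$ times and compute pilot search estimates, with $V$ the whole space.
> 2. Let $\Pi(x)$ contain the arms whose pilot mean at $x$ is within $h/2$ of the largest.
> 3. Run epochs $j=0,1,\dots$ of length $2^j$. In epoch $0$, play any arm in $\Pi(x_t)$.
> 4. In epoch $j\ge1$, estimate each $\beta_k$ from epoch $j-1$ with $V=\{x:\Pi(x)=\{k\}\}$. Play the arm in $\Pi(x_t)$ with the largest estimated mean.

**Theorem 1.** *Under A.1–A.4, Search-Bandit has regret at most $M^{O(1)}\log T$.*

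In the linear model, the search can be replaced by the Dantzig selector of Candès and Tao (2007) if the design permits.

**Proposition 2.** *In the linear model under A.1–A.3 and RE(1), an efficient policy has regret at most $M^{O(1)}\log^2T$.*

### 4.3. Elimination-Bandit Algorithm

Without a design condition, a prediction may be accurate on average and badly wrong for some users. The next policy tolerates such errors by eliminating arms gradually, separately for each covariate vector.

> **Elimination-Bandit**
>
> Set $n=\lceil(bT)^{2/3}(\log 2d)^{1/3}\rceil$ and $\mathcal A_0(x)=\{1,\dots,K\}$. For $\ell=1,2,\dots$, until time $T$:
> 1. For $4^\ell n$ users, play a uniform arm from $\mathcal A_{\ell-1}(x_t)$.
> 2. Compute gradient predictors $f_{\ell,k}$ from these users.
> 3. With $\gamma_\ell=2^{-\ell}$, set
> $$\mathcal A_\ell(x)=\Big\{k\in\mathcal A_{\ell-1}(x):f_{\ell,k}(x)\ge\max_{j\in\mathcal A_{\ell-1}(x)}f_{\ell,j}(x)-2\gamma_\ell\Big\}.$$

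**Theorem 2.** *Suppose that A.2 holds and $\|\beta_k\|_1\le b$ for all $k$, where $b\ge1$. Elimination-Bandit is efficient and satisfies*
$$R(T)=O\big((1+C)K^2b^{2/3}(\log 2d)^{1/3}\,T^{2/3}\log T\big).$$

### 4.4. Limits of Efficient Policies

Theorem 2 makes no use of sparsity, arm optimality or identifiability. Our main result shows that these assumptions cannot improve its exponent.

**Theorem 3.** *Assume Hypothesis LPRG, and let $\mu$ have a floor. No efficient policy attains an exponent $\rho<2/3$ on the instances satisfying A.1–A.4.*

**Theorem 4.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix any link as in §3, or the linear model, and fix $c\in[0,1)$. No efficient policy attains an exponent $\rho<1/2$ on the instances satisfying A.1–A.4 and RE($c$).*

Both theorems hold for $K=2$, Bernoulli rewards, and $|m_1(x)-m_2(x)|\ge c_\mu/8$ for every user. The difficulty therefore does not come from near ties. Some hardness assumption is unavoidable, since the only expensive step of Search-Bandit is an NP optimization problem.

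The instances in Theorem 3 have $d\le M$. That theorem therefore also excludes regret $\mathrm{poly}(d,M)\,T^{2/3-\delta}$ for low-dimensional generalized linear bandits. Proposition 2 and Theorem 4 together give the threshold at $c=1$.

## 5. Key Steps of the Lower-Bound Analysis

We first construct users whose rewards identify the parameters but encode a hard constraint problem. We then add users for whom the correct decision depends on its solution. Finally, we show that a policy with low regret would break a hardness assumption. Complete proofs are in the Electronic Companion.

### 5.1. Identifiable Instances from Constraint Systems

A *constraint system* has Boolean variables $z_1,\dots,z_N$ and $s$ cells. Cell $j$ consists of a tuple $I_j$ of distinct variables and a nonempty set $Q_j$ of permitted assignments to them. For $i\le N$, cell $i$ contains only variable $i$. A solution satisfies $z_{I_j}\in Q_j$ for all $j$.

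We use two blocks of covariates. The first has $s$ coordinates. The second has a coordinate $(j,\alpha)$ for every cell $j$ and every $\alpha\in Q_j$. Fix a solution $z$ and a scale $B\ge1/4$. Let $\beta_1$ equal $B$ on the first block, and let $\beta_2$ equal $B$ on the coordinates $(j,z_{I_j})$. All other entries are zero.

The *tests* of arm 1 are the unit vectors of the first block. The tests of arm 2 are:

- the indicator $\mathbf 1_j$ of all coordinates of cell $j$, for every $j$;
- the indicator of $\{(j,\alpha):\alpha_i=1\}\cup\{(i,0)\}$, for every $j>N$ and every variable $i$ in $I_j$. Here $(i,0)$ is omitted if $0\notin Q_i$.

Let $J\ge s$ be the number of tests of arm 2. Every test $v$ of arm $k$ satisfies $v^\top\beta_k=B$ and is orthogonal to the other parameter.

Users are of three equally likely types. For $k=1,2$, a user of type $k$ has $x=v/(8B)$, where $v$ is a uniform test of arm $k$. The third type is a *challenge user*. Its covariate vanishes on the first block, lies in $[-1,1]^d$, and satisfies $|x^\top\beta_2|\ge1/8$. Its law is otherwise arbitrary. Rewards are Bernoulli.

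**Proposition 3.** *If the solution is unique, this instance satisfies A.1–A.4 with*
$$b=Bs,\quad h=\frac{c_\mu}{16},\quad C=\frac1h,\quad p^*=\frac13,\quad\kappa=\frac{c_\mu^2}{3J(64Bs)^2}.$$
*Every user has reward gap at least $2h$. For $c<1$, RE($c$) holds with constant $(1-c)^2\kappa$.*

For a user of type $k$, arm $k$ has mean $\mu(1/8)$ and the other arm has mean $1/2$. These users can therefore be simulated without knowing $z$.

### 5.2. A Rare Group Hidden by a Local Generator

Let $P$ be a nonconstant predicate on $r$ bits. Call it *even* if complementing all inputs preserves its value. For a bit string $\zeta$, let $[\zeta]=\{\zeta,\bar\zeta\}$ if $P$ is even, and $[\zeta]=\{\zeta\}$ otherwise.

Fix $\zeta\in\{0,1\}^{4r}$ with $2r$ ones. Let $\mathcal U$ be the uniform law on $4r$-tuples of distinct indices in $\{1,\dots,N\}$, and put
$$F=\{e:z_e\in[\zeta]\}.$$
For an injection $\iota:\{1,\dots,r\}\to\{1,\dots,4r\}$, let $\mathcal D_\iota$ be $\mathcal U$ conditioned on $P(z_e\circ\iota)\ne P(\zeta\circ\iota)$. Let $\mathcal D$ be the average of these laws over $\iota$.

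**Proposition 4.** *Suppose that $z$ has at least $N/4$ zeros and $N/4$ ones, and that $N$ is large. Then*
$$\mathcal U(F)\ge5^{-4r},\qquad\mathcal D(F)=0,\qquad\mathcal D(e)\ge(4r)^{-r}\mathcal U(e)\quad\text{for }e\notin F.$$

We draw challenge tuples from $\varepsilon\,\mathcal U+(1-\varepsilon)\mathcal D$ and encode them so that arm 2 is best exactly on $F$. Outside $F$, its mean is within $\varepsilon$ of the floor.

### 5.3. Simulating Rewards without the Seed

The generator's output allows us to sample from $\mathcal D$. We assign arm 2 a high mean when the tuple comes from $\mathcal U$, and the floor when it comes from $\mathcal D$.

By Proposition 4, the resulting conditional mean is exactly correct on $F$ and is wrong by only $O(\varepsilon)$ at each point outside $F$. This pointwise bound is what permits adaptive sampling. Detecting the error requires order $\varepsilon^{-2}$ plays of an inferior arm, whereas ignoring $F$ costs order $\varepsilon T$. For $\varepsilon=T^{-1/3}$, both quantities equal $T^{2/3}$. A policy with smaller regret must therefore recognize tuples drawn from $\mathcal U$. This is impossible when the generator's output is replaced by random bits.

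### 5.4. From Low Regret to Short Lists

For Theorem 4, challenge users fall into $q=\sqrt T$ equally likely groups, and arm 2 is best in just one. That group is an evaluation of a polynomial whose coefficients form a satisfying assignment. A policy with regret well below $q$ must try arm 2 in the correct group before trying many others. Its decisions thus provide a short list containing the evaluation. Lists at all evaluation points determine the assignment efficiently.

## 6. Conclusion

Sparse identifiability suffices for logarithmic regret, but efficient policies cannot in general exploit it. For links with a floor, their optimal exponent is $2/3$ under Hypothesis LPRG. For the linear model, efficient polylogarithmic regret ends at cone constant $1$ unless $\mathrm{NP}=\mathrm{RP}$.

Two limitations remain. First, Theorem 3 needs noise to persist where the link is flat. Its instances do not have the convex negative log-likelihood assumed by Wang et al. (2018). For the linear and Bernoulli logistic models, we only place the efficient exponent in $[1/2,2/3]$. Second, we have not optimized the dependence on $M$.

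---

# Electronic Companion

A *mistake* is a play of a suboptimal arm. In the reductions, we stop a policy if it exceeds its polynomial time bound. All required probabilities can be sampled with exponentially small error, which we absorb in $o(1)$ terms.

**Proof of Lemma 1.** For $\beta\in\Theta$, define
$$Z_\beta=\mathbf 1\{x\in V\}\big[(y-\mu(x^\top\beta))^2-(y-m_k(x))^2\big],$$
with sample mean $\bar Z_\beta$. Its expectation is $H_\beta=\mathbb E[\mathbf 1\{x\in V\}(\mu(x^\top\beta)-m_k(x))^2]$, and
$$\kappa\|\beta-\beta_k\|_1^2\le H_\beta\le\|\beta-\beta_k\|_1^2,\qquad|Z_\beta|\le1,\qquad\mathbb EZ_\beta^2\le4H_\beta .$$
Bernstein's inequality gives, for $\tau\ge H_\beta$,
$$\mathbb P(|\bar Z_\beta-H_\beta|\ge\tau/4)\le2e^{-n\tau/140}.\tag{1}$$

Round $\beta_k$ toward zero to a grid point $\beta^\circ$, so that $H_{\beta^\circ}\le s^2/n$. Let $u$ be a positive integer with $\kappa u^2\ge4s^2$. By (1), $\bar Z_{\beta^\circ}\le\kappa u^2/(2n)$ except with probability $2e^{-\kappa u^2/140}$.

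For an integer $j\ge u$, at most $(d(2j+3))^s$ grid points satisfy $j<\sqrt n\|\beta-\beta_k\|_1\le j+1$. Each has $\bar Z_\beta\ge3\kappa u^2/(4n)$ except with probability $2e^{-\kappa j^2/140}$. Hence
$$\mathbb P(\sqrt n\|\hat\beta-\beta_k\|_1>u)\le2e^{-\kappa u^2/140}+2\sum_{j\ge u}(d(2j+3))^se^{-\kappa j^2/140}.$$
For $u$ above a fixed power of $M$, this is $O(e^{-\kappa u^2/280})$. Summing the tail proves the first claim. Taking $u=\lfloor h\sqrt{n_0}/4\rfloor$ proves the second. ∎

**Proof of Proposition 1.** The weights implement exponential weighting of $2d$ experts with losses $\pm g_{t,i}\in[-1,1]$. Its regret on any loss sequence is at most $\sqrt{2n\log(2d)}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). Since $\beta_k/b$ is a convex combination of signed unit vectors,
$$\sum_{t=1}^ng_t^\top(w_t-\beta_k)\le b\sqrt{2n\log(2d)}.$$
Monotonicity and the Lipschitz property imply $(\mu(u)-\mu(v))(u-v)\ge(\mu(u)-\mu(v))^2$. Given the past, the expectation of the $t$-th summand is therefore at least
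$$K^{-1}\mathbb E_x\big[\mathbf 1\{k\in\mathcal A(x)\}(\mu(x^\top w_t)-m_k(x))^2\big].$$
By Jensen's inequality,
$$\mathbb E\big[\mathbf 1\{k\in\mathcal A(x)\}(f_k(x)-m_k(x))^2\big]\le Kb\sqrt{2\log(2d)/n}.$$
Summing over $k$ completes the proof. ∎

**Proof of Theorem 1.** The pilot costs at most $Kn_0$. With probability at least $1-1/T$, all pilot means are uniformly accurate to $h/4$. The complementary event contributes at most $1$ to the regret.

Condition on an accurate pilot. Then $\Pi(x)$ contains every best arm and no arm with gap above $h$. Thus $\Pi(x)\subseteq\mathcal K_o$, and $U_k\subseteq\{x:\Pi(x)=\{k\}\}$ for $k\in\mathcal K_o$. Lemma 1 consequently applies in every epoch.

Let $E_j$ be the largest $\ell_1$ error over $\mathcal K_o$ of the estimates used in epoch $j\ge1$. Then $\mathbb EE_j^2\le M^{O(1)}2^{-j}$. A mistake in this epoch has gap at most $2E_j$. Applying A.2 to the at most $K^2/2$ pairs of arms bounds the expected regret per user by $2CK^2\,\mathbb EE_j^2$. Each of the $O(\log T)$ epochs therefore costs $M^{O(1)}$. ∎

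**Proof of Proposition 2.** In Search-Bandit, replace the search estimator by the solution of the linear program
$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\Big\|\frac1n\sum_{t:x_t\in V}x_t\big(y_t-\tfrac12-x_t^\top\beta\big)\Big\|_\infty\le\lambda,$$
where $\lambda=\sqrt{2\log(4d^2KT)/n}$. Let $\Sigma=\mathbb E[\mathbf 1\{x\in V\}xx^\top]$, with empirical version $\hat\Sigma$. By Hoeffding's inequality, with probability at least $1-1/(KT)$, the vector $\beta_k$ is feasible and every entry of $\hat\Sigma-\Sigma$ has magnitude at most $\lambda$.

On this event $\|\hat\beta\|_1\le\|\beta_k\|_1$. The error $u=\hat\beta-\beta_k$ thus satisfies $\|u_{S_k^c}\|_1\le\|u_{S_k}\|_1$ and $\|u\|_1\le2b$. Feasibility gives $\|\hat\Sigma u\|_\infty\le2\lambda$. By RE(1),
$$\tfrac\kappa4\|u\|_1^2\le u^\top\Sigma u\le2\lambda\|u\|_1+\lambda\|u\|_1^2\le2\lambda(1+b)\|u\|_1 .$$
Hence $\|u\|_1^2\le M^{O(1)}\log T/n$. The proof of Theorem 1 now gives cost $M^{O(1)}\log T$ for the pilot and for each epoch. Estimation failures add at most $1/T$ per user. ∎

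**Proof of Theorem 2.** For a fixed $x$, write
$$E_\ell=\max_{k\in\mathcal A_{\ell-1}(x)}|f_{\ell,k}(x)-m_k(x)|,\qquad\bar E_\ell=E_\ell\mathbf 1\{E_\ell>\gamma_\ell\},\qquad v_\ell=\max_{k\in\mathcal A_\ell(x)}m_k(x).$$
Since $\bar E_\ell\le E_\ell^2/\gamma_\ell$, Proposition 1, applied conditionally on earlier stages, gives
$$\mathbb E\bar E_\ell\le K^2b\sqrt{2\log(2d)/n}.\tag{2}$$

If $E_\ell\le\gamma_\ell$, the best arm of $\mathcal A_{\ell-1}(x)$ survives. In all cases the arm with the largest prediction survives. Therefore $v_{\ell-1}-v_\ell\le2\bar E_\ell$. Also, every $k\in\mathcal A_\ell(x)$ satisfies
$$v_{\ell-1}-m_k(x)\le2\gamma_\ell+2E_\ell\le4\gamma_\ell+2\bar E_\ell .$$
The largest remaining gap $G_\ell=\max_{k\in\mathcal A_\ell(x)}(v_0-m_k(x))$ is thus at most $4\gamma_\ell+2\sum_{j\le\ell}\bar E_j$. It follows that
$$G_\ell\le8\gamma_\ell\mathbf 1\{0<G_\ell\le8\gamma_\ell\}+4\sum_{j\le\ell}\bar E_j .$$
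By A.2 and (2),
$$\mathbb EG_\ell\le32CK^24^{-\ell}+6\ell K^2b\sqrt{\log(2d)/n}.$$
This bounds the regret per user in stage $\ell+1$. There are $L=O(\log T)$ stages, so
$$R(T)\le4n+128CK^2nL+6K^2bLT\sqrt{\log(2d)/n}.$$
Substituting $n$ proves the bound.

Each decision requires $O(KdT)$ arithmetic operations and function evaluations. Using $O(\log(bdT))$ bits of precision adds $O(K^2T^{-2})$ to Proposition 1, which does not change the stated regret. ∎

**Proof of Proposition 3.** For every user, one arm has index $x^\top\beta_k=0$ and the other has index of magnitude at least $1/8$. The gap is therefore at least $c_\mu/8=2h$. Users of type $k$ belong to $U_k$. This proves A.1–A.3.

For A.4, fix $k$ and $\beta\in\Theta$. Put $w=\beta/B$ and $\tau=\max_v|v^\top w-1|$, where the maximum is over tests of arm $k$. For arm 1, regard each coordinate of the first block as a cell.

Suppose $\tau<1/4$. Each of the arm's $s$ cells contains a nonzero entry of $w$. Since $\|w\|_0\le s$, each contains exactly one, and there are no other nonzero entries. Each of these entries is within $\tau$ of $1$.

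For arm 2, a test of the second kind sums zero, one or two such entries. Its value can be within $1/4$ of $1$ only if it sums exactly one. Thus the assignments selected in the cells agree on every variable. They form a solution, which must be $z$. For either arm, we conclude that $\|\beta-\beta_k\|_1\le Bs\tau$.

If $\tau\ge1/4$, we still have $\|\beta-\beta_k\|_1\le2Bs$. In both cases,
$$\|\beta-\beta_k\|_1\le8Bs\min\{\tau,1\}.$$
At a maximizing test, the true index is $1/8$ and the alternative index differs from it by $\tau/8$. The means differ by at least $c_\mu\min\{\tau,1\}/8$. This test has probability at least $1/(3J)$, which proves A.4.

Finally, suppose $\|u_{S_k^c}\|_1\le c\|u_{S_k}\|_1$. Each cell of arm $k$ contains one coordinate of $S_k$, so $\sum_j|\mathbf 1_j^\top u|\ge(1-c)\|u_{S_k}\|_1$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1\{x\in U_k\}(x^\top u)^2\big]\ge\frac{(1-c)^2\|u_{S_k}\|_1^2}{3Js(8B)^2}\ge(1-c)^2\kappa\|u_{S_k}\|_1^2 .\qquad∎$$

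**Proof of Proposition 4.** When the indices are drawn successively, each has the bit prescribed by $\zeta$ with probability at least $1/4-4r/N\ge1/5$. This gives the first bound. The same argument shows that each $\mathcal D_\iota$ is well defined.

By Lemma EC.1 below, $e\in F$ exactly when $P(z_e\circ\iota)=P(\zeta\circ\iota)$ for every $\iota$. Hence $\mathcal D(F)=0$. If $e\notin F$, it satisfies the conditioning event of some $\mathcal D_\iota$, so $\mathcal D_\iota(e)\ge\mathcal U(e)$. There are at most $(4r)^r$ injections. ∎

**Proof of Theorem 3.** Suppose that an efficient policy has $R(T)\le AM^AT^{2/3-\delta}$ for some $\delta>0$. Choose an integer $a>10A/\delta$ and set
$$T=N^{3a},\qquad\varepsilon=N^{-a}=T^{-1/3}.$$
Take $r$ and $P$ from Hypothesis LPRG for $N^{3a+2}$ pairs. The predicate is necessarily nonconstant. We construct a distinguisher with advantage $1-o(1)$. Implied constants may depend on $a$, $r$ and $\mu$.

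*Step 1: The constraint system.* Use the following cells:

- one for each variable, permitting both values, except that $Q_1=\{0\}$ if $P$ is even;
- one for each ordered pair of distinct variables, permitting all four values;
- one for each of the first $N^3$ input pairs $(e,y)$, with tuple $e$ and permitted set $P^{-1}(y)$.

Thus $s,J,d=O(N^3)$. Choose a positive integer $B=O(\log N)$ with $\mu(1/8-B)\le\mu_-+\varepsilon$. The constants of Proposition 3 then satisfy $M\le N^{10}$ for large $N$.

For $j=2,\dots,4r$, put $\Phi_j=\{(\phi_1,\phi_j):\phi\in[\zeta]\}$. Encode a tuple $e=(i_1,\dots,i_{4r})$ as a covariate $x(e)$ with the following entries:

- $1/(8B)$ on the coordinates of cell $1$;
- $-1$ on those coordinates of pair cell $(i_1,i_j)$ whose assignment lies outside $\Phi_j$, for each $j\ge2$;
- $0$ elsewhere.

For a solution $z$,
$$x(e)^\top\beta_2=\tfrac18-B\cdot\#\{j\ge2:(z_{i_1},z_{i_j})\notin\Phi_j\}.\tag{3}$$
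A member of $[\zeta]$ is determined by its first bit. The count in (3) is therefore zero exactly when $e\in F$.

*Step 2: The distinguisher.* Run the policy for $T$ rounds, simulating users of types 1 and 2 as in §5.1. Independently mark each challenge user as *special* with probability $\varepsilon$.

For a special user, draw $e\sim\mathcal U$. For any other challenge user, draw $\iota$ uniformly and inspect $N$ fresh input pairs. Take the first whose bit differs from $P(\zeta\circ\iota)$, and reject if there is none. Place its indices at the positions given by $\iota$. Fill the remaining positions of $e$ uniformly with distinct unused indices. In total we use at most $N^3+NT\le N^{3a+2}$ input pairs.

Present $x(e)$ to the policy. Arm 1 returns a Bernoulli reward of mean $1/2$. Arm 2 returns a Bernoulli reward of mean $\mu(1/8)$ for a special user and $\mu_-$ otherwise.

Accept if the policy plays arm 2 for at most $2T^{2/3}$ challenge users, and at least $T^{1/2}$ of those users are special.

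For random bits, each inspected pair has the desired bit with probability $1/2$. For a seed with at least $N/4$ zeros and $N/4$ ones, this probability is at least $5^{-r}$ for large $N$. A uniform seed has this balance with probability $1-o(1)$. Thus, up to an error $o(1)$, we may analyze the version that continues inspecting fresh pairs until it succeeds.

*Step 3: Random bits.* The selected input tuple is uniform, so $e\sim\mathcal U$ whether or not the user is special. Given the history, the current covariate and the chosen arm, a challenge user is special with probability $\varepsilon$. Among the first $2T^{2/3}$ challenge plays of arm 2, the expected number of special users is at most $2T^{1/3}$. By Markov's inequality, the acceptance probability is $o(1)$.

*Step 4: Generator output defines a valid instance.* Fix a balanced seed $z$. Apply Lemma EC.1 to $z$ with $\nu=\lfloor N/8\rfloor$. Each $z'\notin[z]$ violates a random generator constraint with probability $\Omega(1/N)$. The probability that any such $z'$ satisfies all $N^3$ constraints is at most $2^Ne^{-\Omega(N^2)}$.

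Outside this event the system has a unique solution. If $P$ is even, it is the member of $[z]$ with first bit zero. Replacing $z$ by that member changes neither $F$ nor $\mathcal D$.

Condition on $z$ and on these constraints. The simulated challenge tuples are iid with law $\varepsilon\,\mathcal U+(1-\varepsilon)\mathcal D$. Let $\mathbb P$ be the law of the interaction on the instance of §5.1 with these challenge users and their true rewards. By (3) and Proposition 3, this instance satisfies A.1–A.4. If $W$ counts mistakes, then
$$\mathbb E_{\mathbb P}W\le h^{-1}AN^{10A}T^{2/3-\delta}=O(T^{2/3-\delta/2}).\tag{4}$$

The number of challenge users with $e\in F$ is binomial with mean $T^{2/3}\mathcal U(F)/3$. With probability $1-o(1)$, it lies between a positive constant times $T^{2/3}$ and $T^{2/3}$. By (4), with probability $1-o(1)$ we also have $W\le T^{2/3-\delta/4}$.

Let $\mathcal E$ be the event that arm 2 is played for at most $2T^{2/3}$ challenge users, at least $T^{1/2}$ of whom have $e\in F$. We have shown that $\mathbb P(\mathcal E)=1-o(1)$.

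*Step 5: The simulation is close to the valid instance.* Let $\mathbb Q$ be the law of the simulated interaction. Under both laws, record the tuples, covariates, actions and rewards, but not the special marks. Under $\mathbb Q$, the mean of arm 2 given a challenge tuple $e$ and the past is
$$\mu_-+\big(\mu(1/8)-\mu_-\big)\frac{\varepsilon\,\mathcal U(e)}{\varepsilon\,\mathcal U(e)+(1-\varepsilon)\mathcal D(e)}.$$
For $e\in F$, Proposition 4 shows that this equals the true mean $\mu(1/8)$. For $e\notin F$, it lies in $[\mu_-,\mu_-+2(4r)^r\varepsilon]$, while the true mean lies in $[\mu_-,\mu_-+\varepsilon]$.

The reward laws thus differ only on mistakes. We have
$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.$$
Since $0<\mu_-<1/2$, each mistake contributes $O(\varepsilon^2)$. The chain rule and (4) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le O(\varepsilon^2)\,\mathbb E_{\mathbb P}W=O(T^{-\delta/2}).$$
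By Pinsker's inequality, $\mathbb Q(\mathcal E)=1-o(1)$. Every simulated user with $e\in F$ is special, so $\mathcal E$ implies acceptance. Together with Step 3, this contradicts Hypothesis LPRG. ∎

**Proof of Theorem 4.** We use two published results.

- If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable circuit with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).
- Given $n$ distinct points of $\mathbb F_q^2$, one can list, in time polynomial in $n$, $N$ and $q$, all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{Nn}$ of the points (Guruswami and Sudan 1999).

Suppose that an efficient policy has $R(T)\le AM^AT^{1/2-\delta}$, where $0<\delta<1/2$. Take a circuit of size $N$, counting inputs, with unique satisfying assignment $z$. Fix an integer $a>(7A+4)/\delta$ and find a prime $q\in[N^a,2N^a]$. Set
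$$T=q^2,\qquad\Lambda=\lceil q^{1-\delta/2}\rceil,\qquad p_z(X)=\sum_iz_iX^{i-1}\in\mathbb F_q[X].$$

*Step 1: One instance for each $\xi\in\mathbb F_q$.* Append a circuit of size $O(N\log q)$ that computes the binary representation of $p_z(\xi)$. Introduce a variable and its cell for each wire. Introduce a cell for each gate, permitting exactly the consistent wire values. Require the original output to be $1$. Add a final cell $*$ on the bits of $p_z(\xi)$, with $Q_*=\mathbb F_q$.

This system has a unique solution, and $s,J\le N^2$ for large $N$. Apply §5.1 with $B=1/4$. A challenge user has a uniform label $v\in\mathbb F_q$. Its covariate is $1/2$ at $(*,v)$, is $-1/2$ at the other coordinates of cell $*$, and is zero elsewhere. The index of arm 2 is then $1/8$ if $v=p_z(\xi)$ and $-1/8$ otherwise. All indices lie in $[-1/8,1/8]$, so the construction is also valid in the linear model.

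Proposition 3 gives A.1–A.4 and RE($c$), with $M\le N^7$ for large $N$. Hence $R(T)\le q^{1-\delta}$.

*Step 2: A short list.* By Markov's inequality, the policy makes fewer than $\Lambda$ mistakes with probability $1-o(1)$. The label $p_z(\xi)$ arrives at least $q/6>\Lambda$ times with probability $1-o(1)$. On these events, the policy plays arm 2 at that label, having previously played it at fewer than $\Lambda$ other labels.

Now simulate the instance, giving arm 2 mean $\mu(-1/8)$ for every challenge user. This requires no knowledge of $z$. Let $\mathcal L_\xi$ contain the first $\Lambda$ distinct labels at which arm 2 is played, or all such labels if there are fewer.

The true and simulated runs can be coupled to agree up to and including the first decision to play arm 2 at $p_z(\xi)$. Therefore
$$\mathbb P\big(p_z(\xi)\in\mathcal L_\xi\big)=1-o(1),$$
uniformly in $\xi$ and in the circuit.

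*Step 3: Recovery.* Compute $\mathcal L_\xi$ for every $\xi$. By Markov's inequality, with probability $1-o(1)$, at least $q/2$ of the lists contain the correct value. There are at most $q\Lambda$ points $(\xi,v)$ with $v\in\mathcal L_\xi$. Since $q^{\delta/2}\ge N^2$, we have $q/2>\sqrt{Nq\Lambda}$ for large $N$.

The Guruswami–Sudan algorithm therefore returns a list containing $p_z$. Testing each coefficient vector in the original circuit finds $z$. The entire procedure takes polynomial time, so $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix: Supplemental Lemma and Proof

**Lemma EC.1.** *Let $P:\{0,1\}^r\to\{0,1\}$ be nonconstant. Let $\zeta\in\{0,1\}^n$ have at least $2\nu$ zeros and $2\nu$ ones, where $\nu\ge r$, and let $\omega\in\{0,1\}^n$.*

1. *If $\omega\in[\zeta]$, then $P(\omega\circ\iota)=P(\zeta\circ\iota)$ for every injection $\iota:\{1,\dots,r\}\to\{1,\dots,n\}$.*
2. *If $\omega\notin[\zeta]$, these values differ for at least $(\nu-r+1)^{r-1}$ injections.*

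**Proof.** The first statement follows from the definition of $[\zeta]$. For the second, choose $g:\{0,1\}\to\{0,1\}$ so that both sets
$$H_a=\{i:\zeta_i=a,\ \omega_i=g(a)\},\qquad a\in\{0,1\},$$
have at least $\nu$ elements. Apply $g$ to strings coordinatewise.

Suppose first that $P(y)\ne P(g(y))$ for some $y$. Every injection with $\iota(j)\in H_{y_j}$ for all $j$ then gives different values. There are at least $(\nu-r+1)^r$ such injections.

Otherwise $P=P\circ g$. Since $P$ is nonconstant, $g$ is the identity or negation, and $g(\zeta)\in[\zeta]$. Hence $\omega\ne g(\zeta)$, so some index $i$ satisfies $\omega_i=g(1-\zeta_i)$. This index lies in neither $H_0$ nor $H_1$.

Choose $y,y'$ differing in one coordinate $j_0$ with $P(y)\ne P(y')$, and name them so that $y_{j_0}=\zeta_i$. Take any injection with $\iota(j_0)=i$ and $\iota(j)\in H_{y_j}$ for $j\ne j_0$. Then $\zeta\circ\iota=y$ and $\omega\circ\iota=g(y')$, so the two values of $P$ differ. There are at least $(\nu-r+1)^{r-1}$ such injections. ∎
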